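\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\frob}{\mathsf{F}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\topic}[1]{\par\medskip\noindent\textsc{#1.}\ }

\begin{document}

\title{Smoothed analysis in compressed sensing via vector balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aigner-Horev, Hefetz, and Trushkin bounded the number of rows needed for a fixed matrix, perturbed by independent and possibly heavy-tailed noise, to satisfy the robust null space property. We give a short, elementary proof of their theorem at full strength. The rows are exposed one at a time, and each is either added with a suitable sign to a dual certificate or discarded. The binomial theorem and Markov's inequality show that a row has a good chance of being usable. The proof needs no empirical processes, no estimates for order statistics, and no Lata{\l}a-type moment inequality. It also gives a smaller failure probability, whose exponent is of optimal order.
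\end{abstract}

\maketitle

\section{Introduction}

\topic{Synopsis}
A matrix with the \emph{robust null space property} allows sparse vectors to be recovered from few noisy linear measurements. Aigner-Horev, Hefetz, and Trushkin~\cite{AHT} established this property for matrices $M+R$, where the \emph{seed} $M$ is fixed and the noise $R$ has independent, possibly heavy-tailed, entries. We reprove their main theorem by a different method, which rests on three observations.
\begin{enumerate}
\item[\textbf{1.}] It is enough to approximate each member of a small set of unit vectors by a linear combination of the rows.
\item[\textbf{2.}] A greedy choice of signs finds such a combination, and its analysis involves only one row at a time.
\item[\textbf{3.}] An unsuitable row can be skipped. The failure probability is therefore a binomial tail, which is exponentially small even when the entries are heavy-tailed.
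\end{enumerate}

\topic{Compressed Sensing and NSPs}
For $v\in\R^n$ and $S\subseteq[n]$, let $v_S$ agree with $v$ on $S$ and vanish on $\bar S:=[n]\setminus S$. Given $s\in[n]$, $\rho\in(0,1)$, and $\tau>0$, a matrix $A\in\R^{m\times n}$ has the property $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$ if
\begin{equation}\label{eq:rnsp}
\|v_S\|_2\le\frac{\rho}{\sqrt s}\|v_{\bar S}\|_1+\tau\|Av\|_2
\qquad\text{for all }v\in\R^n\text{ and }|S|\le s.
\end{equation}
This null space property (NSP) guarantees that $\ell_1$-minimisation recovers every $s$-sparse vector, up to an error proportional to the measurement noise. It forces $m=\Omega(s\log(n/s))$. See~\cite{FR} for both facts.

\topic{NSPs of random matrices}
Lecu\'e and Mendelson~\cite{LM} showed that the optimal order of $m$ is attainable under a small-ball condition when only the first $O(\log n)$ moments of the entries are controlled, with $L^\ell$-norms growing like $\ell^\alpha$. Their proof combines VC theory, Maurey's empirical method, and Lata{\l}a's moment estimates~\cite{Lat}, and it requires $m=\Omega((\log n)^{4\alpha-1})$. For centred i.i.d.\ entries, Dirksen, Lecu\'e, and Rauhut~\cite{DLR} lowered the exponent to $2\alpha-1$ and obtained an exponentially small failure probability, using Mendelson's small-ball method~\cite{Men}. By the same method, Abdalla and K\"ummerle~\cite{AK} showed that $\log(en/s)$ moments suffice, and allowed centred i.i.d.\ rows with dependent entries.

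\topic{Smoothed analysis in Compressed Sensing}
Smoothed analysis, introduced by Spielman and Teng~\cite{ST}, studies random perturbations of arbitrary objects. In the present setting it calls for entries that are neither centred nor identically distributed. The authors of~\cite{AHT} handle these by adapting each component of the argument of~\cite{DLR} and estimating the contribution of the seed separately.

\subsection{Our results}
We first fix notation, mostly that of~\cite{AHT}, and then state the theorem.

\medskip\noindent\textbf{Notation.}
Logarithms are natural, and $\|X\|_{L^\ell}:=(\Ex|X|^\ell)^{1/\ell}$. For a random matrix $A=(a_{ij})$, put $\mu_k(A):=\max_{i,j}|\Ex(a_{ij}-\Ex a_{ij})^k|$ and
\[
K(A):=\mu_2(A)^2+\mu_3(A)+\mu_2(A)\mu_3(A)+\mu_4(A).
\]
A random matrix is \emph{$2$-central} if its entries have a common variance. It is \emph{$(\kappa,\alpha,r)$-reasonable} if each entry $X$ obeys $\|X\|_{L^\ell}\le\kappa\ell^\alpha$ for $1\le\ell\le r$. For a fixed matrix $M$, put
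\[
\|M\|_\infty:=\max_{i,j}|M_{ij}|,
\qquad
\|M\|_{\frob,s}:=\max_{|S|=s}\Big(\sum_{j\in S}\sum_{i=1}^m M_{ij}^2\Big)^{1/2}.
\]
The size of the seed is measured by
\[
F(A):=\min\big\{\|\Ex A\|_{\frob,s},\ \sqrt{s\log n}\,\|\Ex A\|_\infty\big\}.
\]
Besides the usual $\ell_p$-norms on $\R^n$, we use the norms
\[
\|z\|_{2,s}:=\max_{|S|=s}\|z_S\|_2,
\qquad
\|z\|_{(p)}:=\Big(\frac1n\sum_{j=1}^n|z_j|^p\Big)^{1/p}.
\]

\medskip\noindent\textbf{Heavy-tailed perturbations.}
The following is the main result of~\cite{AHT}. We spell out its standing assumptions, namely that the entries are independent and that $K(A)/\mu_2(A)^{5/2}$ is finite.

\begin{theorem}[{\cite[Theorem~1.7]{AHT}}]\label{thm:main}
There are absolute constants $C,c>0$ for which the following holds. Let $A\in\R^{m\times n}$ be a $2$-central random matrix with independent entries, $\mu_2(A)>0$, and $\mu_4(A)<\infty$. Suppose that $A-\Ex A$ is $(\kappa,\alpha,\log(en))$-reasonable, where $\kappa>0$ and $\alpha\ge1/2$. Let $s\in[n]$, $\rho\in(0,1)$, and $\tau>0$. If $m\ge(\log(en))^{\max\{2\alpha-1,1\}}$ and
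\begin{equation}\label{eq:m}
m\ge C\left(\frac{K(A)}{\mu_2(A)^{5/2}\tau}
\Big(1+\tau\rho^{-1}\big(e^{2\alpha}\kappa\sqrt{s\log(en/s)}+F(A)\big)\Big)\right)^2,
\end{equation}
then $A$ has $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$ with probability at least $1-\exp\big(-c\,m\,\mu_2(A)^4/K(A)^2\big)$.
\end{theorem}

Adding a fixed matrix does not change central moments, so the choice $A=M+R$ gives the smoothed-analysis form~\cite[Corollary~1.11]{AHT}.

\begin{remark}
The proof gives a little more. In~\eqref{eq:m}, one may replace $K(A)$ by $\mu_4(A)$ and $e^{2\alpha}$ by $e^\alpha$. Moreover, with $\beta:=\mu_2(A)^2/\mu_4(A)\le1$, the failure probability is at most $\exp(-c\beta m)$, whereas the bound in the theorem is no better than $\exp(-c\beta^2m)$. The order $\beta m$ is best possible. Indeed, let $\beta\le1/2$, and let each entry equal $1$ or $-1$ with probability $\beta/2$ each, and $0$ otherwise. Then the first column vanishes, and~\eqref{eq:rnsp} fails, with probability at least $(1-\beta)^m\ge e^{-2\beta m}$.
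\end{remark}

\subsubsection{Overarching argument}
Fix a unit vector $x$ and a step size $\gamma>0$. We seek signs $w_i$ on a large set of $k$ rows $a_i$ such that the error $z=k\gamma x-\sum w_ia_i$ is small in $\ell_p$, where $p\approx\log(en/s)$ is even. Using one more row $a$ changes $z$ by $\gamma x\mp a$. To first order, $\|z\|_p^p$ then changes by $p\inner{\gamma x\mp a}{g}$, where $g=(z_j^{p-1})_j$ is independent of $a$. If $|\inner ag|\ge\gamma\|g\|_2$, one of the two signs makes this term non-positive. Only terms of order two and higher remain, and Markov's inequality controls them. We keep the row if the error grows by little, and skip it otherwise. A union bound over the relevant vectors $x$ finishes the proof.

\subsubsection{Our contribution}\mbox{}

\smallskip\noindent\textbf{Comparison with previous proofs.}
The proof in~\cite{AHT} bounds $\|Av\|_2$ from below uniformly over a cone. It uses Mendelson's method, and hence symmetrisation, contraction, and the bounded differences inequality. The empirical width that results is estimated through a convex hull inclusion from~\cite{DLR}, an order statistics bound adapted from~\cite{Men}, a moment bound adapted from~\cite{Lat,LM}, and a sub-gaussian maximal inequality for the seed. The proofs for centred matrices in~\cite{AK,DLR} likewise rest on Mendelson's method and order statistics.

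None of these tools is used or reproved here. They are replaced by a deterministic duality lemma (Lemma~\ref{lem:cert}), which needs a volume bound for a net, and by an estimate for a single row (Lemma~\ref{lem:step}). The only probabilistic ingredient shared with~\cite{AHT} is the usual Paley--Zygmund estimate, which we prove in Section~\ref{sec:small}. We quote nothing beyond textbook inequalities.

\smallskip\noindent\textbf{Origins of the ideas.}
Building an inexact dual certificate from fresh measurements, and discarding those that do not help, is the idea of Gross's golfing scheme~\cite{Gro}; Cand\`es and Plan~\cite{CP} applied it to the recovery of a fixed sparse vector. Choosing a sign against the linear term of a potential is classical in vector balancing~\cite{Spe}, and Bansal and Spencer~\cite{BS} exploit the anti-concentration of that term for random inputs. Barriers that advance as vectors are added appear in the spectral arguments of~\cite{BSS,SV}. What we add is to use the small-ball estimate to pay for a drift towards $x$ in an $\ell_p$-potential. We know of no earlier proof of a null space property along these lines.

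\section{Dual certificates}\label{sec:cert}

This section reduces~\eqref{eq:rnsp} to finitely many approximation problems. Given $A$, $s$, $\rho$, and $\tau$, call $y\in\R^m$ a \emph{certificate} for $x\in\R^n$ if
\[
\|y\|_2\le\tau/4
\qquad\text{and}\qquad
\|x-A^\top y\|_{2,s}\le\rho/4 .
\]

\begin{lemma}\label{lem:cert}
There is a set $\mathcal N$ of at most $(3en/s)^s$ unit vectors in $\R^n$, depending only on $n$ and $s$, such that $A$ has $\ell_2$-$\mathrm{RNSP}(s,\rho,\tau)$ whenever every $x\in\mathcal N$ has a certificate.
\end{lemma}

\begin{proof}
For each $S\subseteq[n]$ of size $s$, take a maximal set of unit vectors supported in $S$ whose pairwise distances exceed $1$. The balls of radius $1/2$ about them in $\R^S$ are disjoint and lie in a ball of radius $3/2$, so there are at most $3^s$ of them. Let $\mathcal N$ be the union of these $\binom ns\le(en/s)^s$ sets.

Let $v\ne0$. It suffices to check~\eqref{eq:rnsp} when $S$ indexes the $s$ largest entries of $v$ in absolute value. Write $z_1^*\ge\dots\ge z_n^*$ for the ordered absolute values of the entries of a vector $z$. Since $z_s^*\le\|z\|_{2,s}/\sqrt s$, the rearrangement and Cauchy--Schwarz inequalities give
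\[
\inner zv\le\sum_{j\le s}z_j^*v_j^*+z_s^*\sum_{j>s}v_j^*
\le\|z\|_{2,s}\Big(\|v_S\|_2+\frac{\|v_{\bar S}\|_1}{\sqrt s}\Big).
\]
By maximality, some $x\in\mathcal N$ supported in $S$ is within distance $1$ of $v_S/\|v_S\|_2$, which means that $\inner xv\ge\|v_S\|_2/2$. If $y$ is a certificate for $x$, then
\[
\frac12\|v_S\|_2\le\inner{y}{Av}+\inner{x-A^\top y}{v}
\le\frac\tau4\|Av\|_2+\frac\rho4\Big(\|v_S\|_2+\frac{\|v_{\bar S}\|_1}{\sqrt s}\Big).
\]
As $\rho<1$, this implies~\eqref{eq:rnsp}.
\end{proof}

\section{Proof of the main result: Theorem~\ref{thm:main}}

\subsection{Core ingredients}
We need two propositions, which are proved in Sections~\ref{sec:small} and~\ref{sec:balance}, respectively. The first is a standard small-ball estimate; compare~\cite[Proposition~3.1]{AHT} and~\cite[Lemmas~7.16 and~7.17]{FR}.

\begin{proposition}\label{prop:small}
Let $\sigma>0$ and $\beta\in(0,1]$. Let $a$ be a random vector with independent entries, each of variance $\sigma^2$ and of fourth central moment at most $\sigma^4/\beta$. Then $\Pr\{|\inner ag|\ge\sigma\|g\|_2/2\}\ge\beta/48$ for every fixed vector $g$.
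\end{proposition}

The second supplies the certificates. Its rows need not be centred or identically distributed.

\begin{proposition}\label{prop:balance}
Let $p\ge2$ be an even integer, let $\alpha\ge1/2$, and let $m\ge p^{\max\{2\alpha-1,1\}}$. Let $B=(b_{ij})\in\R^{m\times n}$ have independent rows $b_1,\dots,b_m$. Suppose that $\gamma,H>0$ and $q\in(0,1]$ are such that, for all $i$ and $j$,
\begin{align}
\Pr\{|\inner{b_i}{g}|\ge\gamma\|g\|_2\}&\ge q
&&\text{for every }g\in\R^n,\label{eq:small}\\
\|b_{ij}\|_{L^\ell}+\gamma&\le H\max\{1,(\ell/e)^\alpha\}
&&\text{for }\ell=2,\dots,p.\label{eq:moments}
\end{align}
Fix a unit vector $x\in\R^n$. Then, with probability at least $1-e^{-qm/16}$, some $y\in\R^m$ satisfies
\begin{equation}\label{eq:y}
\|y\|_2\le\frac{2}{\gamma\sqrt{qm}}
\qquad\text{and}\qquad
\|x-B^\top y\|_{(p)}\le\frac{6eH\sqrt p}{\gamma q\sqrt m}.
\end{equation}
\end{proposition}

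\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Put
\[
\sigma:=\sqrt{\mu_2(A)},\quad
\beta:=\frac{\sigma^4}{\mu_4(A)},\quad
\gamma:=\frac\sigma2,\quad
q:=\frac\beta{48},\quad
L:=\log\frac{en}s,\quad
G:=e^\alpha\kappa\sqrt{sL}+F(A).
\]
Since $K(A)\ge\mu_4(A)$, assumption~\eqref{eq:m} with $C=(96\cdot1400)^2$ gives
\begin{equation}\label{eq:budget}
\gamma q\sqrt m\ge1400\,(\tau^{-1}+\rho^{-1}G).
\end{equation}
Assume that $n\ge3$; the degenerate case $n\le2$ is treated in Appendix~\ref{app:small}. Then $\log(en)\ge2$, and so $\sigma\le2^\alpha\kappa\le e^\alpha\kappa$. Let $p$ be the largest even integer not exceeding $\max\{2,L\}$. Thus $p\le\log(en)$ and $L/2\le p\le2L$. By H\"older's inequality, every $z\in\R^n$ obeys
\begin{equation}\label{eq:holder}
\|z\|_{2,s}\le s^{1/2-1/p}\|z\|_p=\sqrt s\,(n/s)^{1/p}\|z\|_{(p)}\le e^2\sqrt s\,\|z\|_{(p)}.
\end{equation}

Set $B:=A-\Ex A$ if $F(A)=\|\Ex A\|_{\frob,s}$, and $B:=A$ otherwise. Put $H:=2e^\alpha\kappa+\|\Ex B\|_\infty$. Since $L\le2\log n$, in both cases we have
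\begin{equation}\label{eq:seed}
H\sqrt{sL}+\|A-B\|_{\frob,s}\le2G.
\end{equation}
The matrix $B$ satisfies~\eqref{eq:small} by Proposition~\ref{prop:small}. It satisfies~\eqref{eq:moments} because
\[
\|b_{ij}\|_{L^\ell}+\gamma\le e^\alpha\kappa\,(\ell/e)^\alpha+\|\Ex B\|_\infty+e^\alpha\kappa .
\]
Hence Proposition~\ref{prop:balance} applies to $B$ and to each $x\in\mathcal N$.

Any $y$ satisfying~\eqref{eq:y} is a certificate for $x$. Indeed, $\|y\|_2\le2/(\gamma q\sqrt m)\le\tau/4$ by~\eqref{eq:budget}. By~\eqref{eq:holder} and the Cauchy--Schwarz inequality, and then by~\eqref{eq:y}, \eqref{eq:seed}, and~\eqref{eq:budget},
\begin{align*}
\|x-A^\top y\|_{2,s}
&\le e^2\sqrt s\,\|x-B^\top y\|_{(p)}+\|A-B\|_{\frob,s}\|y\|_2\\
&\le\frac{6e^3H\sqrt{2sL}+2\|A-B\|_{\frob,s}}{\gamma q\sqrt m}
\le\frac{350\,G}{\gamma q\sqrt m}\le\frac\rho4.
\end{align*}

Finally, $G\ge\gamma\sqrt{sL}$, so~\eqref{eq:budget} gives $qm\ge q^2m\ge96sL$. As $|\mathcal N|\le e^{3sL}$, Lemma~\ref{lem:cert} and a union bound show that~\eqref{eq:rnsp} fails with probability at most
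\[
\exp(3sL-qm/16)\le\exp(-qm/32)=\exp(-\beta m/1536).
\]
The theorem follows, since $\beta\ge\beta^2\ge\mu_2(A)^4/K(A)^2$. \qed

\section{Small-ball probabilities: Proof of Proposition~\ref{prop:small}}\label{sec:small}

We may assume that $\|g\|_2=1$. Write $Y:=\inner ag=\nu+X$, where $\nu:=\Ex Y$. By independence, $\Ex Y^2=\nu^2+\sigma^2$ and
\[
\Ex X^4\le\frac{\sigma^4}{\beta}\sum_jg_j^4+3\sigma^4\sum_{j\ne k}g_j^2g_k^2\le\frac{3\sigma^4}\beta.
\]
Hence $\Ex Y^4\le8(\nu^4+\Ex X^4)\le24(\Ex Y^2)^2/\beta$. The Paley--Zygmund inequality, applied to $Y^2$, yields
\[
\Pr\{|Y|\ge\sigma/2\}\ge\Pr\Big\{Y^2\ge\frac14\Ex Y^2\Big\}
\ge\frac9{16}\cdot\frac{(\Ex Y^2)^2}{\Ex Y^4}\ge\frac\beta{48},
\]
as required. \qed

\section{Balancing the rows: Proof of Proposition~\ref{prop:balance}}\label{sec:balance}

We keep the error below a barrier that starts at $\Lambda$ and rises by $\delta$ with each row used, where
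\[
\Lambda:=eH\sqrt{pm}
\qquad\text{and}\qquad
\delta:=\frac{2\Lambda}{qm}.
\]
The following lemma, proved in Section~\ref{sec:step}, describes one step.

\begin{lemma}\label{lem:step}
In the setting of Proposition~\ref{prop:balance}, fix $i\in[m]$, $\lambda\ge\Lambda$, and $z\in\R^n$ with $\|z\|_{(p)}\le\lambda$. With probability at least $q/2$, there is a sign $\xi\in\{-1,1\}$ such that
\[
\|z+\gamma x-\xi b_i\|_{(p)}\le\lambda+\delta.
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
Start with $k=0$, $z=0\in\R^n$, and $w=0\in\R^m$, and inspect $b_1,\dots,b_m$ in turn. If some sign $\xi$ gives
\[
\|z+\gamma x-\xi b_i\|_{(p)}\le\Lambda+(k+1)\delta,
\]
then \emph{accept} $b_i$: set $w_i:=\xi$ (preferring $+1$ if both signs work), replace $z$ by $z+\gamma x-w_ib_i$, and increase $k$ by one. Otherwise change nothing. At all times,
\begin{equation}\label{eq:invariant}
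z=k\gamma x-B^\top w,\qquad\|w\|_2^2=k,\qquad\|z\|_{(p)}\le\Lambda+k\delta.
\end{equation}

Let $I_i$ be the indicator that $b_i$ is accepted. The values of $k$ and $z$ before step $i$ are determined by $b_1,\dots,b_{i-1}$, and $b_i$ is independent of these rows. Lemma~\ref{lem:step} with $\lambda=\Lambda+k\delta$ therefore gives
\[
\Ex\{e^{-I_i}\mid b_1,\dots,b_{i-1}\}\le1-(1-e^{-1})q/2\le e^{-5q/16}.
\]
By Markov's inequality, the final count $k=\sum_iI_i$ satisfies
\begin{equation}\label{eq:tail}
\Pr\{k<qm/4\}\le e^{qm/4}\,\Ex e^{-k}\le e^{-qm/16}.
\end{equation}
If $k\ge qm/4$, put $y:=w/(k\gamma)$. By~\eqref{eq:invariant},
\[
\|y\|_2=\frac1{\gamma\sqrt k}\le\frac2{\gamma\sqrt{qm}}
\qquad\text{and}\qquad
\|x-B^\top y\|_{(p)}\le\frac{\Lambda+k\delta}{k\gamma}\le\frac{6\Lambda}{\gamma qm},
\]
which is~\eqref{eq:y}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}}\label{sec:step}
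Let $g:=(z_j^{p-1})_{j\in[n]}$. Since $p$ is even and $|x_j|\le1$, the binomial theorem gives, for either sign $\xi$,
\begin{equation}\label{eq:binomial}
\|z+\gamma x-\xi b_i\|_{(p)}^p\le\lambda^p+\frac pn\inner{\gamma x-\xi b_i}{g}+D,
\end{equation}
where
\[
D:=\sum_{\ell=2}^p\binom p\ell\,\frac1n\sum_{j=1}^n|z_j|^{p-\ell}\big(|b_{ij}|+\gamma\big)^\ell
\]
does not depend on $\xi$. By~\eqref{eq:small}, with probability at least $q$ we have $|\inner{b_i}g|\ge\gamma\|g\|_2\ge\gamma\inner xg$. In that event, some sign makes the middle term of~\eqref{eq:binomial} non-positive.

To bound $\Ex D$, put $\theta:=\sqrt{p/m}$, so that $epH=\theta\Lambda$. Jensen's inequality gives $\frac1n\sum_j|z_j|^{p-\ell}\le\lambda^{p-\ell}$. Together with~\eqref{eq:moments} and $\binom p\ell\le(ep/\ell)^\ell$, this yields
\[
\Ex D\le\sum_{\ell=2}^p\lambda^{p-\ell}\Lambda^\ell
\max\Big\{(\theta/\ell)^\ell,\ e^{-\alpha\ell}\big(\theta\ell^{\alpha-1}\big)^\ell\Big\}.
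\]
The assumption $m\ge p^{\max\{2\alpha-1,1\}}$ ensures that $\theta/\ell\le1$ and $\theta\ell^{\alpha-1}\le1$ for $2\le\ell\le p$. The $\ell$th powers of these two numbers are thus at most their squares, and the maximum above is at most
\[
\frac{\theta^2}{\ell^2}\max\big\{1,(\ell^2e^{-\ell})^\alpha\big\}=\frac{\theta^2}{\ell^2}.
\]
Since $\Lambda\le\lambda$ and $\sum_{\ell\ge2}\ell^{-2}<1$, we obtain
\[
\Ex D\le\lambda^{p-1}\Lambda\,\theta^2=\frac q2\cdot p\lambda^{p-1}\delta.
\]
By Markov's inequality, $D>p\lambda^{p-1}\delta$ has probability at most $q/2$. So, with probability at least $q-q/2$, some sign makes the right-hand side of~\eqref{eq:binomial} at most
\[
\lambda^p+p\lambda^{p-1}\delta\le(\lambda+\delta)^p.
\]
This proves the lemma. \qed

\section{Concluding remarks and further research}

For $n\ge3$, independence within a row was used only in Proposition~\ref{prop:small}. The argument therefore applies to any independent rows satisfying~\eqref{eq:small} and~\eqref{eq:moments}. The growth condition on the moments is needed only up to order $\max\{2,\log(en/s)\}$. For centred i.i.d.\ rows, relaxations of both kinds were obtained in~\cite{AK}.

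Independence between the rows is essential to our argument, since the direction $g$ must be fixed before the next row is drawn. The multiplicative perturbations $MR$ proposed for study in~\cite{AHT} generally have dependent rows, and our proof does not cover them. It would be interesting to know whether certificates can be built greedily in that model too.

\appendix

\section{Matrices with at most two columns}\label{app:small}

When $n\le2$, the moment assumption of Theorem~\ref{thm:main} does not reach the second moment. We treat this case directly, in the notation of Section~\ref{sec:proof}. For an entry $X$ of $A-\Ex A$, H\"older's inequality gives $\sigma^6\le(\Ex|X|)^2\,\Ex X^4\le\kappa^2\sigma^4/\beta$. Thus $G\ge\kappa\ge\gamma\sqrt q$, and~\eqref{eq:budget} yields $qm\ge1400^2$.

Fix $j\in[n]$, let $A_j$ be the $j$th column, and condition on the other column if there is one. Form $\lfloor m/2\rfloor\ge m/3$ disjoint pairs of row indices. For the $t$th pair, choose a unit vector $u_t\in\R^m$ supported on that pair and orthogonal to the other column. These vectors are orthonormal, so
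\[
\|Av\|_2^2\ge v_j^2\sum_t\inner{u_t}{A_j}^2\qquad\text{for all }v\in\R^n.
\]
The summands are conditionally independent, and by Proposition~\ref{prop:small} each is at least $\gamma^2$ with probability at least $q$. The calculation in~\eqref{eq:tail}, with $\lfloor m/2\rfloor$ trials, shows that at least $qm/12$ of them are this large, except with probability at most $e^{-qm/48}$. Take a union bound over $j$. With probability at least $1-2e^{-qm/48}\ge1-e^{-qm/96}$, every $v\in\R^n$ satisfies
\[
\|Av\|_2\ge\gamma\sqrt{qm/24}\,\|v\|_2\ge\tau^{-1}\|v\|_2,
\]
where the last step uses~\eqref{eq:budget}. This implies~\eqref{eq:rnsp}. \qed

\end{document}
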